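# Transposed Access to State-Preparation Unitaries Helps Agnostic but Not Realizable Quantum PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary $U$ that prepares a quantum example gives a quadratic advantage in realizable PAC learning when its inverse is also supplied. Supplied alone, it gives no worst-case advantage in either realizable or agnostic learning. Quantum examples have real amplitudes, so the transpose $U^\top$ also returns the example to the initial state, although it need not undo $U$ on other inputs. We ask whether this is enough.

The answer differs between the two learning settings. With access to $U$ and $U^\top$, realizable learning in VC dimension $d$ still takes $\Theta((d+\log(1/\delta))/\varepsilon)$ queries in the worst case. In contrast, for every fixed $d$, agnostic learning takes only $\widetilde O(\varepsilon^{-4d/(2d+1)})$ queries, independently of the input space and the dimension of $U$. Our learner estimates the errors of all concepts simultaneously, and for that task the exponent $4d/(2d+1)$ is optimal. For agnostic learning itself, the optimal exponent is $2-\Theta(1/d)$. The same results hold when the learner receives the inverse of a different preparation unitary, or only copies and a destructive test for the example state.

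## 1 Introduction

The amount of data a learner needs depends on how it may access the data. In quantum probably approximately correct (PAC) learning, a distribution $\mathcal D$ of labeled examples is encoded in the quantum example

$$|\psi_{\mathcal D}\rangle=\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle .$$

Arunachalam and de Wolf [2] showed that copies of this state are asymptotically no better than classical examples. Salmon, Strelchuk, and Gur [3] showed that a unitary with $U|0\rangle=|\psi_{\mathcal D}\rangle$, together with $U^\dagger$, improves the realizable rate from $1/\varepsilon$ to about $1/\sqrt\varepsilon$. Isogai, Yoshida, and Murao [1] then proved that $U$ alone gives no improvement if the learner must succeed for every compatible unitary in every dimension.

The inverse provides two abilities. It recognizes the example by mapping it to $|0\rangle$. It also cancels the unknown action of $U$ on all other inputs. The results above do not say which ability produces an advantage.

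The transpose, which is excluded from the model of [1], separates the two. Since the amplitudes $\sqrt{\mathcal D(x,y)}$ are real, the conjugate $U^*$ prepares the same state as $U$, and therefore

$$U^\top|\psi_{\mathcal D}\rangle=|0\rangle. \tag{1}$$

However, $U^\top U$ can be an arbitrary symmetric unitary on $|0\rangle^\perp$. In this work, we study PAC learning with access to $U$ and $U^\top$, which we call *transposed access*.

### 1.1 Main Results

**Learning tasks.** We consider realizable learning, agnostic learning, and *uniform estimation*, in which the errors of all concepts must be estimated to within $\varepsilon$. Learners may be improper and must succeed for every compatible $U$. We count only queries. Section 2 gives the definitions.

**Main theorems.** The first theorem shows that the transpose cannot replace the inverse in the result of [3].

**Theorem 1.1 (Informal version of Theorem 5.1).** *In the worst case over classes of VC dimension $d\ge2$, realizable learning with transposed access has query complexity*

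$$\Theta\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right).$$

The agnostic lower bound $\Omega(\varepsilon^{-2})$ of [1], on the other hand, fails for every class. In the next three statements the failure probability is constant.

**Theorem 1.2 (Informal version of Theorems 5.2 and 5.5).** *For fixed $d\ge1$, uniform estimation with transposed access has query complexity $\widetilde\Theta(\varepsilon^{-4d/(2d+1)})$ in the worst case over classes of VC dimension at most $d$.*

**Theorem 1.3 (Informal version of Theorems 5.2 and 5.5).** *For fixed $d\geq 1$, every class of VC dimension at most $d$ can be learned agnostically with $\widetilde O(\varepsilon^{-2+2/(2d+1)})$ queries. Some such class requires $\Omega(\varepsilon^{-2+2/(d+1)})$ queries.*

We also determine the joint dependence on $d$ and $\varepsilon$ for a basic class. Let $\mathcal B_{d,K}$ consist of the Boolean functions on $[d]\times[K]$ that depend only on the first coordinate. Its VC dimension is $d$.

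**Theorem 1.4 (Informal version of Theorem 5.4).** *With transposed access, agnostic learning of any class of VC dimension $d$ requires*

$$\Omega\!\left(\min\left\{\frac d{\varepsilon^2},\ \frac{d^{3/2}}{\varepsilon}\right\}\right)$$

*queries. For $\mathcal B_{d,K}$, this is tight up to a logarithmic factor.*

For large $K$, the class $\mathcal B_{d,K}$ also attains the bound in Theorem 1.1. Thus one class separates transposed access from both previously studied models.

| Task | $U$ [1] | $U,U^\top$ (this work) | $U,U^\dagger$ |
|---|---|---|---|
| Realizable, worst class | $\Theta(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ | $\widetilde\Theta(d/\sqrt\varepsilon)$ [3] |
| Agnostic, $\mathcal B_{d,K}$ | $\Theta(d/\varepsilon^2)$ | $\widetilde\Theta(\min\{d/\varepsilon^2,d^{3/2}/\varepsilon\})$ | $\widetilde O(d/\varepsilon)$ [4] |
| Agnostic, worst class, fixed $d$ | $\Theta(\varepsilon^{-2})$ | $\varepsilon^{-2+\Theta(1/d)}$ | not studied here |
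| Uniform estimation, worst class, fixed $d$ | $\Theta(\varepsilon^{-2})$ | $\widetilde\Theta(\varepsilon^{-4d/(2d+1)})$ | not studied here |

*Table 1. Query complexities at constant failure probability, in the worst case over compatible unitaries and their dimensions.*

### 1.2 Method

**Phases from a destructive test.** By (1), applying $U^\top$ and measuring tests whether a register holds the example. We entangle a fresh example with a memory qubit and then test it. Acceptance rotates the qubit by an angle that encodes an expectation value. Rejection applies a known Pauli operator, which we undo. The rotations therefore accumulate coherently, even though each example is destroyed.

For $M$ observables with $\sum_jA_j^2\preceq\omega I$, this gives a cost of about $\sqrt{M\omega}/\varepsilon$. We combine it with a chaining argument that keeps the overlap $\omega$ small.

**Lower bounds from nonunitary oracles.** The final vector of a circuit that queries $U$ and $U^\top$ is a polynomial in the entries of $U$, with no conjugated entries. We may therefore give the parameters of the example complex values. This increases the norm of $U$, but we can offset most of the increase by damping one direction of its Haar-random completion. Standard inequalities for entire functions then limit what the circuit can learn. The argument works in every dimension that contains the examples.

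### 1.3 Related Works

**Forward-only access.** The lower bounds of [1] simulate forward queries by the same number of copies, and Goldin [5] extends such simulations to completions of isometries. Our upper bounds rule out a simulation of this kind for transposed access. Chen [8] obtains $1/\varepsilon$ scaling for state estimation from forward queries, with a prefactor $N^{3/2}$ in dimension $N$. Our upper bounds have no dependence on $N$.

Tang and Wright [6] show that amplitude amplification and amplitude estimation both lose their speedup without the inverse. Escudero Gutiérrez, Lee, and Zur [7] improve the dimension dependence for estimation. The hard instances of [6] are built from diagonal unitaries, so they remain hard with transposes. Their states are complex, which is why they do not conflict with our results. Tang, Wright, and Zhandry [9] study what conjugate and transposed queries add when the inverse is already available.

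**Estimation using a verifier.** Farhi et al. [10] estimate expectation values with a verifier that preserves the post-measurement state. Our test does not preserve it. Three earlier ideas lie behind Section 3: perfect discrimination of projective measurements by repeated use [11], the circuit of verified phase estimation [12], and error-corrected metrology [13].

**Other techniques.** Haar-random completions are taken from [1]. Damping one direction appears in a forward-only lower bound of Z. Chen [14]. Our passage from Haar to Gaussian matrices is in the spirit of random purification [9]. Chaining is classical [15], and the distributions in Theorems 5.1 and 5.4 adapt those of [2, 16].

### 1.4 Conclusion

Recognizing the quantum example suffices for a quadratic speedup in additive estimation, and for a polynomial speedup in agnostic learning at every fixed VC dimension. It does not suffice for finding a rare unknown example, which is the source of the realizable speedup.

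Theorems 1.1, 1.2, and 1.4 are tight up to at most logarithmic factors. Theorem 1.3 determines the saving in the exponent only up to a factor of two. The exact worst-case agnostic exponent remains open.

**Organization.** Section 2 gives the models and the known results that we use. Section 3 proves the estimation theorem, and Section 4 gives two general lower bounds. Section 5 applies them to learning. Two longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic notation

We write $[m]=\{1,\dots,m\}$ and use $|z|$ for the Euclidean norm of a parameter vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Transposition refers to the computational basis.

A tilde hides powers of $\log(d/\varepsilon)$. A subscript $d$ allows the constants and these powers to depend on $d$. No hidden factor depends on the input space or on the dimension of $U$.

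### 2.2 Learning models

Let $\mathcal X$ be finite, let $\mathcal Z=\mathcal X\times\{0,1\}$, and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. The VC dimension of $\mathcal C$ is the largest size of a set that it shatters, meaning that it realizes all labelings of the set. For a distribution $\mathcal D$ on $\mathcal Z$, put $\operatorname{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

**Definition 2.1 (Tasks).** Each of the following must succeed with probability at least $1-\delta$.

- A *realizable learner* outputs $h$ with $\operatorname{err}(h)\le\varepsilon$ whenever some $c\in\mathcal C$ has error zero.
- An *agnostic learner* outputs $h$ with $\operatorname{err}(h)\le\min_{c\in\mathcal C}\operatorname{err}(c)+\varepsilon$.
- A *uniform estimator* outputs numbers $e_c$ with $|e_c-\operatorname{err}(c)|\le\varepsilon$ for all $c\in\mathcal C$.

The vectors $|0\rangle$ and $|x,y\rangle$ are computational basis vectors of $\mathbb C^N$. We call $N$ the ambient dimension.

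**Definition 2.2 (Access).** *Transposed access* to $|\psi\rangle$ supplies $U$ and $U^\top$ for a fixed unknown unitary with $U|0\rangle=|\psi\rangle$. *Test access* supplies copies of $|\psi\rangle$ and a test. The test measures $\{|\psi\rangle\langle\psi|,I-|\psi\rangle\langle\psi|\}$, discards the measured register, and returns the outcome. Each call, copy, or test counts as one query.

By (1), transposed access to a quantum example implements test access query for query. So does access to $U$ and $V^\dagger$, where $V$ is any other unitary preparing the same state. The choice $V=U^*$ gives transposed access.

We prove all upper bounds with test access. We prove all lower bounds with transposed access, even allowing controlled queries. Every learning result therefore holds in all three models.

### 2.3 Known results

**(F1) Classical learners [17, 18].** Realizable and agnostic learning are possible with $O((d+\log(1/\delta))/\varepsilon)$ and $O((d+\log(1/\delta))/\varepsilon^2)$ classical examples, respectively.

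**(F2) VC bounds [19].** A set family of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points, and its pairwise differences have VC dimension $O(d)$. For a family of VC dimension $O(d)$, with probability at least $1-\delta$, the empirical distribution of $n$ examples satisfies

$$|\widehat{\mathcal D}(B)-\mathcal D(B)|=O\!\left(\sqrt{\mathcal D(B)\ell/n}+\ell/n\right),\qquad \ell=d\log(2n)+\log(1/\delta),$$

for all members $B$ simultaneously.

**(F3) Phase estimation [20].** With $O(n\log(2/\delta))$ uses of the qubit gate $e^{i\varphi Z}$, one can estimate $\varphi$ modulo $\pi$ to within $1/n$ with failure probability at most $\delta$.

**(F4) Two-constants theorem for a slit disc [21].** There is an absolute constant $\beta>0$ with the following property. Let $f$ be entire, let $r>0$, and let $\gamma\le1\le B$. If $|f|\le B$ on $|z|\le3r$ and $|f|\le\gamma$ on $[r,2r]$, then $|f(0)|\le\gamma^\beta B$.

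**(F5) Fock-space bound [22].** For a positive definite matrix $Q$ and a vector-valued entire function $F$ on $\mathbb C^M$,

$$\|F(w)\|^2e^{-w^\dagger Qw}\le\frac{\det Q}{\pi^M}\int_{\mathbb C^M}\|F(z)\|^2e^{-z^\dagger Qz}\,dz .$$

## 3 Estimation from copies and destructive tests

**Theorem 3.1 (Simultaneous estimation).** *Let $A_1,\dots,A_M$ be known Hermitian operators with $\|A_j\|\le1$ and $\sum_jA_j^2\preceq\omega I$, where $1\le\omega\le M$. Let $0<\varepsilon,\delta\le1/2$. With test access to $|\psi\rangle$, all the values $\mu_j=\langle\psi|A_j|\psi\rangle$ can be estimated to within $\varepsilon$, with failure probability at most $\delta$, using*

$$O\!\left(\left(\frac{\sqrt{M\omega}}{\varepsilon}+M\right)\log\frac{M}{\varepsilon\delta}\right)$$

*queries.*

In particular, one expectation value costs $\widetilde O(1/\varepsilon)$ queries in any dimension. For the proof, set

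$$t=\sqrt{\omega/M},\qquad \varphi_j=\arctan(\mu_j/t),\qquad \lambda_j=\frac{t^2+\mu_j^2}{2\omega}.$$

**Lemma 3.2 (One round).** *One copy and at most one test implement the following operation on $M$ memory qubits. With probability $\lambda_j$, it announces $j$ and applies $e^{i\varphi_jZ_j}$ to qubit $j$. Otherwise it leaves the memory unchanged. This holds for every memory state, including states entangled with other registers.*

*Proof.* Apply to the memory and a fresh copy the instrument with Kraus operators

$$E_j=\frac{tI+iZ_j\otimes A_j}{\sqrt{2\omega}}\quad(j\in[M]),\qquad E_0=\Big(I-\sum_{j=1}^M E_j^\dagger E_j\Big)^{1/2}.$$

The operators $E_j^\dagger E_j=(t^2I+A_j^2)/(2\omega)$ act only on the copy, and their sum is at most $I$. Hence $E_0$ is well defined, and outcome $0$ does not affect the memory.

On outcome $j\ge1$, test the copy. On acceptance, the operator applied to the memory is

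$$\langle\psi|E_j|\psi\rangle=\frac{tI+i\mu_jZ_j}{\sqrt{2\omega}}=\sqrt{\lambda_j}\,e^{i\varphi_jZ_j}.$$

On rejection, the term $tI$ is annihilated, and the map is

$$\frac{i}{\sqrt{2\omega}}\,Z_j\otimes\big(I-|\psi\rangle\langle\psi|\big)A_j|\psi\rangle .$$

This is a tensor product, so discarding the copy and applying $Z_j$ restores the memory exactly. ∎

*Proof of Theorem 3.1.* Replace $\varepsilon$ by $\min\{\varepsilon,t\}$. Since $\sqrt{M\omega}/t=M$, this accounts for the additive term in the bound. Put

$$n_*=\frac{6\sqrt{M\omega}}\varepsilon,\qquad n_j=\lambda_jn_*=\frac{3(t^2+\mu_j^2)}{t\varepsilon}\in[3,n_*],\qquad \ell=\log\frac{Mn_*}\delta .$$

For $|u-\mu_j|\le\varepsilon$ we have $t^2+u^2\le3(t^2+\mu_j^2)$. On this interval, the derivative of $\arctan(u/t)$ is therefore at least $1/(\varepsilon n_j)$. Hence any estimate $\hat\varphi_j$ within $1/n_j$ of $\varphi_j$ modulo $\pi$ satisfies $|t\tan\hat\varphi_j-\mu_j|\le\varepsilon$.

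For each $j$, let routine $j$ run (F3) successively for the powers of two $n\le2n_*$, each with failure probability $\delta/(4Mn_*)$. It completes a run with $n\ge n_j$ within $O(n_j\ell)$ gates. Pause every routine just before its next gate, and let repeated rounds of Lemma 3.2 supply the gates. The arrival of gates is independent of the results of the routines.

After $Cn_*\ell$ rounds, the number of gates offered to routine $j$ is binomial with mean $Cn_j\ell$. For a large constant $C$, a Chernoff bound shows that every routine gets at least half its mean, except with total probability $\delta/2$. Each routine then completes a run with $n\ge n_j$. All completed runs are accurate except with probability $\delta/2$. We output the estimate from the last completed run of each routine. ∎

## 4 Limitations of transposed access

### 4.1 Circuits evaluated on nonunitary matrices

Purify an algorithm making $q\ge1$ queries, and regard each query as the controlled operator $I\oplus U\oplus U^\top$. We may substitute any matrix for $U$. The final vector is a polynomial of degree at most $q$ in its entries. Since $\|U^\top\|=\|U\|$, this vector has norm at most

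$$\max\{1,\|U\|\}^q. \tag{2}$$

Fix real orthonormal vectors $\psi_0,v_1,\dots,v_m$, an integer $M\le m$, and a real orthogonal matrix $R$ with $R|0\rangle=\psi_0$. For $z\in\mathbb C^M$, define

$$X_z=\sum_{j=1}^Mz_j\big(|v_j\rangle\langle\psi_0|-|\psi_0\rangle\langle v_j|\big).$$

Then $\|X_z\|=|z|$. For real $\theta$, put $\psi_\theta=e^{X_\theta}\psi_0$. If $w$ is a real unit vector, then

$$\psi_{\rho w}=\cos\rho\,\psi_0+\sin\rho\sum_jw_jv_j .$$

Let an $m\times m$ matrix $g$ act on the span of $v_1,\dots,v_m$, and extend it by the identity. Write $\Psi(z,g)$ for the final vector of the algorithm on

$$U(z,g)=e^{X_z}gR .$$

This vector is entire in $z$ and a polynomial of degree at most $q$ in $g$. For real $\theta$ and unitary $g$, the matrix $U(\theta,g)$ is a unitary preparing $\psi_\theta$.

If $m=N-1$ and $g$ is Haar-random, then $U(\theta,g)$ is uniformly distributed over all unitaries preparing $\psi_\theta$. We call this the *Haar completion*. Its distribution depends only on the prepared state.

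### 4.2 A single hidden direction

**Theorem 4.1.** *Let $\mathcal E_1,\dots,\mathcal E_M$ be events concerning the output of a $q$-query algorithm. For real $\rho$, let $P(\rho)$ be the average over $j$ of the probability of $\mathcal E_j$ on the Haar completion of $\cos\rho\,\psi_0+\sin\rho\,v_j$. There is an entire function $f$ with $f(0)$ real and*

$$|f(z)|\le e^{q(\operatorname{Im}z)^2},\qquad f(0)\ge P(0)-\frac qM,\qquad |f(\rho)|\le\sqrt{P(0)P(\rho)}\quad(\rho\in\mathbb R). \tag{3}$$

*In particular,*

$$\sqrt{P(0)P(\rho)}\ \ge\ P(0)-\frac qM-3|\rho|\sqrt q. \tag{4}$$

*Proof.* Complete the $v_j$ to a real orthonormal basis of $\psi_0^\perp$, so that $m=N-1$. Give the vector-valued polynomials in $g$ of degree at most $q$ the Haar inner product.

Let $\Lambda_j=I-|v_j\rangle\langle v_j|$ and $(L_jF)(g)=F(\Lambda_jg)$. The map $L_j$ deletes the monomials that involve row $j$ of $g$. Haar measure is invariant under changing the phase of any row, so monomials with different row degrees are orthogonal. The $L_j$ are therefore commuting orthogonal projectors. A monomial involves at most $q$ rows, so

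$$\sum_{j}(I-L_j)\preceq qI. \tag{5}$$

Let $\Pi_j$ be the output projector for $\mathcal E_j$. It commutes with $L_j$. Writing $e_j$ for the $j$th coordinate vector, define

$$f(z)=\frac1M\sum_{j=1}^M\big\langle\Psi(0,\cdot),\ \Pi_jL_j\Psi(ze_j,\cdot)\big\rangle .$$

The matrix $e^{X_{ze_j}}\Lambda_j$ annihilates $v_j$, maps $\psi_0$ to $\cos z\,\psi_0+\sin z\,v_j$, and fixes every vector orthogonal to both. Its squared norm is

$$|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)\le e^{2(\operatorname{Im}z)^2}.$$

With (2), this proves the first bound in (3). The second follows from (5), because

$$f(0)=P(0)-\frac1M\sum_j\|\Pi_j(I-L_j)\Psi(0,\cdot)\|^2.$$

For real $\rho$, the $j$th summand of $f(\rho)$ has modulus at most $\|\Pi_j\Psi(0,\cdot)\|\,\|\Pi_j\Psi(\rho e_j,\cdot)\|$. The Cauchy–Schwarz inequality gives the third bound.

Finally, Cauchy's estimate on circles of radius $q^{-1/2}$ gives $|f'|\le e\sqrt q$ on the real line. This proves (4). ∎

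### 4.3 Many unknown parameters

The next theorem bounds the number of nearby states that an algorithm can tell apart.

**Theorem 4.2.** *Take $m=M$. Let $p_\theta(h)$ be the probability that a $q$-query algorithm with finitely many outputs returns $h$ on $U(\theta,g)$, averaged over Haar-random $g$. For $\rho>0$, put*

$$\Sigma=\sum_h\ \sup_{\theta\in\mathbb R^M,\ |\theta|\le\rho}p_\theta(h),\qquad \kappa=\rho^2\left(\frac qM+\frac{q^2}{M^3}\right).$$

*If $\kappa\le1$, then $\log\Sigma\le14\kappa^{1/3}M$. Consequently, $\Sigma\ge e^{M/40}$ implies*

$$q=\Omega\!\left(\min\left\{\frac M{\rho^2},\ \frac{M^{3/2}}\rho\right\}\right). \tag{6}$$

The proof is in Appendix A. We use the theorem as follows. Suppose the algorithm succeeds with probability at least $3/4$ at each point of a finite subset of the ball. Suppose also that each output is correct for at most a fraction $\nu$ of these points. Summing the success probabilities over the subset gives

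$$\Sigma\ge\frac3{4\nu}. \tag{7}$$

## 5 Quantum PAC learning with transposed access

All lower bounds in this section hold in every ambient dimension that contains the examples.

### 5.1 Realizable learning

**Theorem 5.1.** *Let $d\ge2$, $0<\varepsilon\le1/32$, and $0<\delta\le1/4$. A realizable learner for $\mathcal B_{d,K}$ with transposed access requires*

$$q=\Omega\!\left(\min\left\{K,\ \frac{d+\log(1/\delta)}\varepsilon\right\}\right)$$

*queries. For large $K$, this matches (F1).*

*Proof.* We may assume $q<K/10$.

*Dependence on $d$.* For each $i<d$, choose $(k_i,b_i)\in[K]\times\{0,1\}$ independently and uniformly. Give mass $16\varepsilon/(d-1)$ to each example $((i,k_i),b_i)$, and mass $1-16\varepsilon$ to $((d,1),0)$. This distribution is realizable. Run the learner on its Haar completion.

A successful hypothesis mislabels at most a fraction $1/16$ of the $d-1$ light examples. The expected mislabeled fraction is thus at most $1/16+1/4=5/16$. We can therefore fix an index $i$, and all pairs other than $(k_i,b_i)$, so that $\Pr[h(i,k_i)\ne b_i]\le5/16$.

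The example state now has the form

$$\cos\rho\,\psi_0+\sin\rho\,|(i,k),b\rangle,\qquad \rho=\arcsin\sqrt{16\varepsilon/(d-1)} ,$$

where $\psi_0$ is fixed and orthogonal to all $2K$ vectors $|(i,k),b\rangle$. Apply Theorem 4.1 to these vectors and the events $h(i,k)\ne b$. Exactly half of these events hold for any hypothesis, so $P(0)=1/2$. Also $\sqrt{P(0)P(\rho)}\le\sqrt{5/32}<2/5$. Since $q/(2K)<1/20$, (4) gives $3\rho\sqrt q\ge1/20$. Hence $q\varepsilon=\Omega(d)$.

*Dependence on $\delta$.* Now take $\psi_0=|(d,1),0\rangle$, the $2K$ vectors $|(1,k),b\rangle$, and the events $h(1,k)\ne b$. For $\rho\in[2\sqrt\varepsilon,4\sqrt\varepsilon]$ we have $\sin^2\rho>\varepsilon$, so each event implies failure on the corresponding distribution. Thus $P(\rho)\le\delta$ on this interval.

The function in (3) satisfies $f(0)\ge1/4$. Its modulus is at most $\sqrt\delta$ on the interval and at most $e^{36q\varepsilon}$ on $|z|\le6\sqrt\varepsilon$. By (F4),

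$$36q\varepsilon+\log4\ge\frac\beta2\log\frac1\delta .$$

The first part gives $q\varepsilon=\Omega(1)$, which absorbs $\log4$. Hence $q\varepsilon=\Omega(\log(1/\delta))$. ∎

The large input space is necessary. For fixed $\mathcal X$, Theorem 3.1 estimates all entries of $|\psi_{\mathcal D}\rangle\langle\psi_{\mathcal D}|$ to within a small multiple of $\sqrt\varepsilon$ using $\widetilde O(1/\sqrt\varepsilon)$ queries, with constants depending on $|\mathcal X|$. The column with the largest estimated diagonal entry then reveals the label of every input of mass at least $\varepsilon/|\mathcal X|$.

### 5.2 Upper bound for agnostic learning

**Theorem 5.2.** *Let $d\ge1$, let $0<\varepsilon,\delta\le1/4$, and let $\mathcal F$ be a family of subsets of $\mathcal Z$ of VC dimension at most $d$. With test access to $|\psi_{\mathcal D}\rangle$, all the values $\mathcal D(F)$ for $F\in\mathcal F$ can be estimated to within $\varepsilon$, with failure probability at most $\delta$, using*

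$$\widetilde O_d\big(\varepsilon^{-4d/(2d+1)}\big)\cdot\log(1/\delta)$$

*queries. The same bound holds for uniform estimation and agnostic learning of every class of VC dimension at most $d$.*

The proof is in Appendix B. It approximates each set, up to mass about $\gamma$, using nets of size about $\gamma^{-d}$. Theorem 3.1 estimates the masses of the approximations at cost $\gamma^{1/2-d}/\varepsilon$. Classical examples estimate the remainders at cost $\gamma/\varepsilon^2$. The two costs agree at $\gamma=\varepsilon^{2/(2d+1)}$.

### 5.3 Lower bounds for agnostic learning and uniform estimation

Let $\mathcal X_0\subseteq\mathcal X$, and write $\mathbf E$ for the uniform average over $\mathcal X_0$. Take real functions $\phi_1,\dots,\phi_M$ that are orthonormal for this average. In Section 4.1, choose

$$\psi_0=\frac1{\sqrt{2|\mathcal X_0|}}\sum_{x\in\mathcal X_0,\,y}|x,y\rangle,\qquad v_j=\frac1{\sqrt{2|\mathcal X_0|}}\sum_{x\in\mathcal X_0,\,y}(-1)^y\phi_j(x)|x,y\rangle .$$

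For a real unit vector $w$, write $\phi_w=\sum_jw_j\phi_j$. All angles below lie in $[0,\pi/4]$, where $\rho\le\tan\rho\le\sin2\rho$.

**Lemma 5.3.** *If $\sin(2\rho)\max_x|\phi_w(x)|\le1$, then $\psi_{\rho w}$ is the quantum example of a distribution for which*

$$\operatorname{err}(h)=\frac12-\frac{\sin2\rho}2\,\mathbf E\big[(-1)^h\phi_w\big]. \tag{8}$$

*Proof.* The amplitude of $(x,y)$ is $(\cos\rho+(-1)^y\sin\rho\,\phi_w(x))/\sqrt{2|\mathcal X_0|}$, which is nonnegative. Squaring gives $\mathcal D(x,0)-\mathcal D(x,1)=\sin(2\rho)\phi_w(x)/|\mathcal X_0|$, and (8) follows. ∎

**Theorem 5.4.** *Let $0<\varepsilon\le1/16$ and $\delta=1/4$. With transposed access, agnostic learning of any class of VC dimension $d\ge1$ requires $\Omega(\min\{d/\varepsilon^2,d^{3/2}/\varepsilon\})$ queries. For every $K$, the class $\mathcal B_{d,K}$ can be learned agnostically within a factor $O(\log(d/\varepsilon))$ of this bound.*

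*Proof.* Let $\mathcal X_0=\{x_1,\dots,x_d\}$ be shattered, and put $\phi_j=\sqrt d\,\mathbf 1_{\{x_j\}}$. Take $\sin2\rho=4\varepsilon$ and $w=s/\sqrt d$ for $s\in\{\pm1\}^d$. By (8), the excess error of $h$ is $4\varepsilon$ times the fraction of indices with $(-1)^{h(x_j)}\ne s_j$. A successful hypothesis has at most $d/4$ such indices.

By Hoeffding's inequality, each hypothesis succeeds for at most a fraction $\nu=e^{-d/8}$ of the sign vectors. For $d\le2$ we can take $\nu=2^{-d}$. In both cases (7) gives $\Sigma\ge e^{d/40}$, and (6) gives the lower bound.

For the upper bound, let

$$A_i=\sum_{k,y}(-1)^y|(i,k),y\rangle\langle(i,k),y| .$$

Then $\sum_iA_i^2\preceq I$. Theorem 3.1 estimates all $\mu_i$ to within $\varepsilon/d$ using $O(d^{3/2}\varepsilon^{-1}\log(d/\varepsilon))$ queries. Label block $i$ by $0$ if its estimate is positive, and by $1$ otherwise. A suboptimal label adds $|\mu_i|$ to the error, and is chosen only if $|\mu_i|\le\varepsilon/d$. The other term of the minimum is attained by (F1). ∎

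**Theorem 5.5.** *Fix $d\ge1$ and $\delta=1/4$. For every sufficiently small $\varepsilon$, there are classes of VC dimension at most $d$ for which, with transposed access:*

1. *uniform estimation requires $\Omega_d(\varepsilon^{-4d/(2d+1)})$ queries;*
2. *agnostic learning requires $\Omega_d(\varepsilon^{-2d/(d+1)})$ queries.*

*Proof.* Let $p$ be an odd prime, let $\mathcal X_0=\mathcal X=\mathbb F_p^d$, and let $\mathcal C$ consist of the indicators of affine hyperplanes. Its VC dimension is at most $d$. Indeed, $d+1$ shattered points would lie in one hyperplane and so be affinely dependent. One of them would then lie in every hyperplane containing the others.

For $a\in\mathbb F_p^{d-1}$, put $\ell_a(x)=x_d+\sum_{k<d}a_kx_k$. For each pair $j=(a,i)$ with $1\le i\le(p-1)/2$, define

$$c_j=\mathbf 1[\ell_a=2i-1],\qquad c_j'=\mathbf 1[\ell_a=2i],\qquad \phi_j=\sqrt{p/2}\,(c_j-c_j').$$

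There are $M=p^{d-1}(p-1)/2$ such functions, each with mean zero and norm one. Two of them with the same $a$ have disjoint supports. Two with different $a$ are independent random variables. Hence they are orthonormal. At each point, at most $p^{d-1}$ of them are nonzero.

*Part 1.* By Bertrand's postulate, choose $p$ between $\frac12\varepsilon^{-2/(2d+1)}$ and $\varepsilon^{-2/(2d+1)}$. Take $w=s/\sqrt M$ for $s\in\{\pm1\}^M$, and set $\sin2\rho=2\varepsilon\sqrt{pM}$. Then

$$2\varepsilon\sqrt{pM}\,\max_x|\phi_w(x)|\le\sqrt2\,\varepsilon p^d\le\sqrt{2/p}<1 .$$

Since $\max_x|\phi_w(x)|\ge1$, the angle $\rho$ exists and Lemma 5.3 applies. By (8),

$$\operatorname{err}(c_j)-\operatorname{err}(c_j')=\sin(2\rho)\sqrt{2/p}\;w_j=2\sqrt2\,\varepsilon s_j. \tag{9}$$

Estimates with error at most $\varepsilon$ therefore determine all of $s$. Taking the recovered sign vector as the output, (7) gives $\Sigma\ge\frac34\,2^M\ge e^{M/40}$. By (6),

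$$q=\Omega\!\left(\min\left\{\frac1{\varepsilon^2p},\ \frac{p^{d-1/2}}\varepsilon\right\}\right)=\Omega_d\big(\varepsilon^{-4d/(2d+1)}\big).$$

*Part 2.* The case $d=1$ follows from Theorem 5.4, so let $d\ge2$. Choose $p\ge17$ within a factor of two of $\varepsilon^{-2/(d+1)}$. Take $w=e_j$ and $\sin2\rho=\varepsilon\sqrt{8p}$. Lemma 5.3 applies because $2\varepsilon p\le1$ for small $\varepsilon$.

On the $j$th distribution, $c_j'$ has error $1/2-2\varepsilon$. A successful hypothesis must therefore satisfy $\mathbf E[(-1)^h\phi_j]\ge1/\sqrt{2p}$. By Bessel's inequality, any hypothesis satisfies this for at most $2p$ indices.

Let $\mathcal E_j$ be the event that the output fails for the $j$th distribution. Then $P(0)\ge1-2p/M\ge3/4$ and $P(\rho)\le1/4$. By (4), $q/M+3\rho\sqrt q\ge1/4$. Hence

$$q=\Omega\!\left(\min\left\{p^d,\ \frac1{\varepsilon^2p}\right\}\right)=\Omega_d\big(\varepsilon^{-2d/(d+1)}\big).\qquad∎$$

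As an example, estimating a cumulative distribution function to uniform error $\varepsilon$ has query complexity $\widetilde\Theta(\varepsilon^{-4/3})$, in the worst case over finite ordered sets. The upper bound is Theorem 5.2 for initial segments. For the lower bound, take $d=1$ in Part 1 and order $\mathcal Z$ arbitrarily. The left side of (9) is then a signed sum of at most eight values of the distribution function.

## References

1. N. Isogai, S. Yoshida, and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403.
2. S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR* 19, 2018.
3. W. Salmon, S. Strelchuk, and T. Gur. Provable advantage in quantum PAC learning. arXiv:2309.10887.
4. J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. *TQC*, 2021.
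5. E. Goldin. On random purifications of isometries and channels. arXiv:2611.04573.
6. E. Tang and J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.
7. F. Escudero Gutiérrez, J. Lee, and S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.
8. K. Chen. Inverse-free quantum state estimation with Heisenberg scaling. arXiv:2510.25750.
9. E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
10. E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj, and P. Shor. Quantum state restoration and single-copy tomography. arXiv:0912.3823.
11. Z. Ji, Y. Feng, R. Duan, and M. Ying. Identification and distance measures of measurement apparatus. *Phys. Rev. Lett.* 96, 200401, 2006.
12. T. E. O'Brien et al. Error mitigation via verified phase estimation. *PRX Quantum* 2, 020317, 2021.
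13. S. Zhou, M. Zhang, J. Preskill, and L. Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. *Nat. Commun.* 9, 78, 2018.
14. Z. Chen. The power of forward-only access to unknown quantum dynamics. arXiv:2612.33389.
15. R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.
16. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.* 82, 1989.
17. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
18. M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.
19. S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
20. R. Cleve, A. Ekert, C. Macchiavello, and M. Mosca. Quantum algorithms revisited. *Proc. R. Soc. A* 454, 1998.
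21. T. Ransford. *Potential Theory in the Complex Plane*, Section 4.3. Cambridge University Press, 1995.
22. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 1961.

## Appendix A. Proof of Theorem 4.2

Let $\alpha\in\mathbb C^{M\times M}$ have the Gaussian density $\pi^{-M^2}e^{-\|\alpha\|_F^2}$, and let $g$ be a Haar-random $M\times M$ unitary. Throughout this appendix, $\xi=\operatorname{Im}z\in\mathbb R^M$.

The first lemma replaces the Haar average by a Gaussian average, for which damping is a change of variables.

**Lemma A.1.** *There is a vector $\Phi(z,\alpha)$, entire in $z$ and polynomial in $\alpha$, such that for every $M\times M$ matrix $\Lambda$ and every output projector $\Pi$,*

$$\mathbf E_\alpha\|\Pi\Phi(z,\Lambda\alpha)\|^2=\mathbf E_g\|\Pi\Psi(z,\Lambda g)\|^2 .$$

*Proof.* A polynomial in the matrix entries that vanishes on all unitaries is zero. Hence both averages define inner products on the finite-dimensional space of polynomials of degree at most $q$. There is thus an operator $T$, positive for the Gaussian inner product, with

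$$\langle F,F'\rangle_{\rm Haar}=\langle F,T^2F'\rangle_{\rm Gauss}.$$

Put $(L_\Lambda F)(g)=F(\Lambda g)$. For unitary $\Lambda$, this map preserves both inner products. It therefore commutes with $T^2$, and hence with $T$. The commutator $[T,L_\Lambda]$ is a polynomial in the entries of $\Lambda$ that vanishes on unitaries, so it vanishes for all $\Lambda$. Define $\Phi(z,\cdot)$ by applying $T$ to each coordinate of $\Psi(z,\cdot)$. ∎

The second lemma shows that damping in the direction $\xi$ controls the first-order growth of the norm.

**Lemma A.2.** *For $\tau>0$, let $\Lambda_0=(I+\tau\xi\xi^\top)^{-1/2}$, extended by the identity. Then*

$$\|e^{X_z}\Lambda_0\|^2\le e^{4/\tau+4|z|^2}.$$

*Proof.* Since $X_z+X_z^\dagger=2iX_\xi$, the power series gives

$$(e^{X_z})^\dagger e^{X_z}=I+2iX_\xi+\Delta,\qquad \|\Delta\|\le e^{2|z|}-1-2|z| .$$

Let $u$ be the image of a unit vector under $\Lambda_0$, and put $s=|\sum_j\xi_j\langle v_j|u\rangle|$. Then $\|u\|^2=1-\tau s^2$ and $|\langle u|X_\xi|u\rangle|\le2s$. Therefore

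$$\|e^{X_z}u\|^2\le(4s-\tau s^2)+\big(e^{2|z|}-2|z|\big)\le\frac4\tau+e^{4|z|^2}\le e^{4/\tau+4|z|^2},$$

where we used the elementary inequality $e^r-r\le e^{r^2}$. ∎

*Proof of Theorem 4.2.* Let $a,\tau>0$ be parameters with $b=\tau/(2a)\le1/2$. Define the weight

$$W(z,\alpha)=\exp\!\big(b\|\alpha\|_F^2-\tau|\xi^\top\alpha|^2-4q|z|^2\big).$$

*Step 1: a weighted bound at complex parameters.* Put $\Lambda=(1-b)^{-1/2}(I+\tau\xi\xi^\top)^{-1/2}$. By (2) and Lemmas A.1 and A.2,

$$\mathbf E_\alpha\|\Phi(z,\Lambda\alpha)\|^2\le(1-b)^{-q}e^{4q/\tau+4q|z|^2}.$$

The density of $\Lambda\alpha$ relative to the standard Gaussian, evaluated at $\alpha$, is

$$\det(\Lambda^{-2})^M\exp\!\big(\|\alpha\|_F^2-\|\Lambda^{-1}\alpha\|_F^2\big)\ \ge\ (1-b)^{M^2}\exp\!\big(b\|\alpha\|_F^2-\tau|\xi^\top\alpha|^2\big).$$

Changing variables and using $(1-b)^{-1}\le e^{2b}$, we obtain for every $z$

$$\mathbf E_\alpha\big[\|\Phi(z,\alpha)\|^2W(z,\alpha)\big]\le\exp\!\big(4q/\tau+2b(q+M^2)\big). \tag{10}$$

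*Step 2: a pointwise bound at real parameters.* Fix $\alpha$, and set

$$S=\operatorname{Re}(\alpha\alpha^\dagger),\qquad Q=(a+4q)I+\frac\tau2S ,$$

where the real part is taken entrywise. The matrix $S$ is real, positive semidefinite, and has trace $\|\alpha\|_F^2$. Thus

$$\det Q\le a^M\exp\!\big(4qM/a+b\|\alpha\|_F^2\big).$$

Moreover,

$$z^\dagger Qz-\frac\tau2\operatorname{Re}(z^\top Sz)=(a+4q)|z|^2+\tau|\xi^\top\alpha|^2 .$$

Let $\Pi_h$ be the projector for output $h$, and apply (F5) to $F(z)=e^{\tau z^\top Sz/4}\,\Pi_h\Phi(z,\alpha)$. For real $\theta$ with $|\theta|\le\rho$, this gives

$$\|\Pi_h\Phi(\theta,\alpha)\|^2\le e^{(a+4q)\rho^2+4qM/a}\int\|\Pi_h\Phi(z,\alpha)\|^2W(z,\alpha)\,d\mu(z), \tag{11}$$

where $d\mu=(a/\pi)^Me^{-a|z|^2}dz$ is a probability measure.

*Step 3: summing over outputs.* By Lemma A.1, the average of the left side of (11) over $\alpha$ is $p_\theta(h)$. The right side does not depend on $\theta$. We average over $\alpha$, take the supremum over $\theta$, sum over $h$, and apply (10). The result is

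$$\log\Sigma\le a\rho^2+4q\rho^2+\frac{4qM}a+\frac{4q}\tau+2b(q+M^2).$$

Choose $\eta=\kappa^{1/3}\le1$, $a=\eta M/\rho^2$, and $\tau=q/(\eta M)$. Since $q\rho^2\le\eta^3M$, we have $b\le\eta/(2M)\le1/2$, as required. The five terms are at most $\eta M$, $4\eta^3M$, $4\eta^2M$, $4\eta M$, and $\eta M$. Their sum is at most $14\eta M$.

Finally, $\Sigma\ge e^{M/40}$ forces $\kappa\ge560^{-3}$, which gives (6). ∎

## Appendix B. Proof of Theorem 5.2

It suffices to succeed with probability $2/3$. We can then repeat the algorithm $O(\log(1/\delta))$ times and take the median estimate for each set. Put

$$J=\left\lceil\frac2{2d+1}\log_2\frac1\varepsilon\right\rceil,\qquad \varepsilon'=\frac\varepsilon{4J^2}.$$

The algorithm invokes (F2) and Theorem 3.1 a total of $O(J^2)$ times, always with fresh queries. Classical examples are obtained by measuring copies. We give each invocation failure probability $c/J^2$ for a small constant $c$, and condition on all of them succeeding.

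The algorithm constructs known sets $\mathcal Z=H_0\supseteq H_1\supseteq\dots\supseteq H_J$ with $\mathcal D(H_k)\le2^{-k}$. Stage $k$, for $0\le k<J$, constructs $H_{k+1}$. It then estimates $\mathcal D(F\setminus H_{k+1})$ for every $F$ in the family

$$\mathcal F_k=\{F'\cap H_k:F'\in\mathcal F\},$$

which has VC dimension at most $d$.

**Nets.** For each $j=k+1,\dots,J$, draw $\widetilde O_d(2^j)$ examples. By (F2), any two members of $\mathcal F_k$ with the same trace on this sample differ on mass at most $2^{-j}$. Also by (F2), only $\widetilde O_d(2^{j-k})$ of the examples lie in $H_k$.

Choose one representative for each trace. Let $\mathcal N_j$ be the set of representatives, and let $\pi_jF$ be the representative of $F$. The bound on traces gives

$$\mathcal D(F\triangle\pi_jF)\le2^{-j},\qquad |\mathcal N_j|\le m_j=\widetilde O_d\big(2^{(j-k)d}\big),$$

where $m_j\ge2^{j-k}$ is fixed in advance. The algorithm aborts if the size bound fails. We also set $\pi_kF=\varnothing$, so that the first inequality holds for $j=k$ as well.

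**Postponing points of large overlap.** Call the sets $G\triangle\pi_{j-1}G$, indexed by $G\in\mathcal N_j$, the links of level $j$. Their masses sum to at most $m_j2^{1-j}$. Put

$$\omega_j=4Jm_j2^{k-j}.$$

Let $H_{k+1}$ consist of the points that lie in more than $\omega_j$ links of level $j$, for some $j$. This is a known subset of $H_k$. By Markov's inequality,

$$\mathcal D(H_{k+1})\le\sum_{j=k+1}^J\frac{m_j2^{1-j}}{\omega_j}\le2^{-k-1}.$$

**Estimating the links.** For $G\in\mathcal N_j$, let $A_{j,G}$ be the diagonal observable that equals $\mathbf 1_G-\mathbf 1_{\pi_{j-1}G}$ on $\mathcal Z\setminus H_{k+1}$ and is zero elsewhere. By construction,

$$\sum_{G\in\mathcal N_j}A_{j,G}^2\preceq\min\{\omega_j,m_j\}\,I .$$

Pad this list with zero observables to length $m_j$. Theorem 3.1 estimates all the expectation values to within $\varepsilon'$ at cost

$$\widetilde O_d\!\left(\frac{\sqrt{m_j\omega_j}}\varepsilon+m_j\right)=\widetilde O_d\!\left(\frac{2^{J(d-1/2)}}\varepsilon+2^{Jd}\right). \tag{12}$$

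For $F\in\mathcal F_k$, put $G_J=\pi_JF$ and $G_{j-1}=\pi_{j-1}G_j$, so that $G_k=\varnothing$. Telescoping gives

$$\mathcal D(F\setminus H_{k+1})=\sum_{j=k+1}^J\langle\psi_{\mathcal D}|A_{j,G_j}|\psi_{\mathcal D}\rangle+\mathcal D\big((F\setminus G_J)\setminus H_{k+1}\big)-\mathcal D\big((G_J\setminus F)\setminus H_{k+1}\big).$$

**Estimating the remainders.** The last two sets have mass at most $2^{-J}$. As $F$ varies, they belong to a family of VC dimension $O(d)$. By (F2), all their masses can be estimated to within $\varepsilon'$ from

$$\widetilde O_d\!\left(\frac{2^{-J}}{\varepsilon^2}+\frac1\varepsilon\right) \tag{13}$$

examples. After the last stage, we estimate the masses $\mathcal D(F\cap H_J)\le2^{-J}$ in the same way.

**Total error and cost.** For $F\in\mathcal F$,

$$\mathcal D(F)=\mathcal D(F\cap H_J)+\sum_{k=0}^{J-1}\mathcal D\big((F\cap H_k)\setminus H_{k+1}\big).$$

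This expresses $\mathcal D(F)$ as a signed sum of at most $J(J+2)+1\le4J^2$ estimated quantities. The total error is therefore at most $\varepsilon$. There are $O(J^2)$ steps of cost (12) or (13), and constructing the nets costs $\widetilde O_d(2^J)$. With our choice of $J$, the total is $\widetilde O_d(\varepsilon^{-4d/(2d+1)})$.

For a concept class $\mathcal C$, take $\mathcal F$ to consist of the sets $\{(x,y):c(x)\ne y\}$. This family has the same VC dimension as $\mathcal C$, and its masses are the errors of the concepts. This gives a uniform estimator. Running it with accuracy $\varepsilon/2$ and returning a concept of smallest estimated error gives an agnostic learner. ∎
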